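\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathsf N}
\newcommand{\Sset}{\mathcal S}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Exact Uplink Cost of Byzantine Resilience in Federated Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many bits each worker must upload for federated least squares to survive a fraction $\alpha$ of Byzantine workers.
In high dimension, the answer is exactly $\log_2\frac1{1-\alpha}$ bits per dimension.
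Below this rate, a static set of non-colluding Byzantine workers can make the view of the server almost independent of the true model.
The attack defeats every interactive protocol, even with an unlimited downlink, exponentially many workers, and noiseless, homogeneous, well-conditioned Gaussian data.
Above this rate, we give a protocol that attains a constant-factor approximation of the optimal loss against omniscient adversaries.
It applies to Gaussian data and, given a constant number of samples per worker, to all data with bounded kurtosis.
Each worker uploads at most once, and the required number of workers is linear in the dimension.
The protocol returns a single model when $\alpha<1/2$, and a list of at most $\lfloor1/(1-\alpha)\rfloor$ models in general.
Hence, the optimal breakdown point with $\gamma$ bits per dimension is $\min\{1/2,\,1-2^{-\gamma}\}$, and one bit per dimension is the critical rate for tolerating every Byzantine minority.
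The converse rests on the Busemann--Straus--Grinberg inequality from convex geometry.
The protocol is information-theoretic and is not computationally efficient.
\end{abstract}

\section{Introduction}
A server that runs federated learning (FL)~\cite{mcmahan2017} can ask each worker for only a limited number of bits, and some of the replies may come from Byzantine workers~\cite{blanchard2017,yin2018}.
Many algorithms address the two difficulties together~\cite{ghosh2021,zhu2023,rammal2024,gupta2026}.
Most recently, Dong~\cite{dong2026} analyzed a penalty-based method with sparsified or lazy uploads, and showed that its Byzantine error floor does not depend on the compressor.
Such a floor is reached in the limit of many slots, where the total upload of each worker is unbounded.
It therefore leaves open a question that underlies this line of work: \emph{does Byzantine resilience itself consume communication, and if so, how much?}
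The question matters most in cross-device FL, where workers are plentiful but each one takes part only once or a few times~\cite{kairouz2021}.

We answer the question exactly for least squares, the basic smooth and strongly convex learning problem.
Let each worker upload at most $\gamma d$ bits in total, where $d$ is the dimension of a sample, and let a fraction $\alpha$ of the workers be Byzantine.
Neither restriction is an obstacle by itself.
Without adversaries, any rate $\gamma>0$ suffices when there are enough workers.
Without a rate limit, any Byzantine minority can be tolerated.
We show that the two restrictions together produce a sharp threshold at
\begin{equation}\label{eq:threshold}
(1-\alpha)\,2^{\gamma}=1 .
\end{equation}
When the left-hand side exceeds one, the server can learn an accurate model.
When it is below one, the server can do essentially no better than predicting zero.

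The threshold has a simple origin.
Suppose the honest samples are standard Gaussian on an unknown hyperplane $u^\perp$, which the server has to find.
After quantization by a Gaussian codebook of rate $\gamma$, a sample has variance $4^{-\gamma}$ along $u$ and unit variance in the other directions.
Its density is thus at most $2^\gamma$ times the standard Gaussian density.
If $(1-\alpha)2^\gamma\le1$, the Byzantine workers can supply the missing mass, and the server sees standard Gaussian noise.
Turning this calculation into a theorem requires two steps.
We must show that no other encoder, however interactive, leaks more about $u$.
We must also show that no other attack succeeds once this one fails.

\subsection{Related Works}
\paragraph{Byzantine resilience}
Without rate limits, robust regression attains the breakdown point $1/2$~\cite{rousseeuw1984}.
Beyond that point, regression and covariance estimation remain possible if a short list of answers is allowed~\cite{charikar2017,karmalkar2019,ivkov2022}.
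In FL, the breakdown point is known to shrink with the heterogeneity of the gradients~\cite{allouah2023}, and the number of rounds has been reduced by acceleration~\cite{gaucher2026}.
In these works, the adversary does not benefit from a limit on the uploaded bits.

\paragraph{Communication compression}
The results in~\cite{ghosh2021,zhu2023,rammal2024,gupta2026,dong2026} are convergence guarantees for particular algorithms.
Paz \emph{et al.}~\cite{paz2026} computed the exact robustness coefficient of majority vote, and proved it optimal among deterministic rules whose inputs and outputs are sign vectors.
Lower bounds for arbitrary encoders are known in fault-free estimation~\cite{zhang2013,braverman2016}, where a smaller budget per worker can be offset by more workers.
Our hard instance is the hidden null vector that Dagan \emph{et al.}~\cite{dagan2019} used for fault-free memory lower bounds.
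The associated spherical Radon transform appears in the communication lower bounds of~\cite{klartag2011,ghadiri2024}, where it is estimated through spherical harmonics.
We need the exact exponent and obtain it from an affine isoperimetric inequality instead~\cite{busemann1960,grinberg1991,gardner2007}.

\paragraph{Manipulation attacks}
The closest earlier works are by Cheu \emph{et al.}~\cite{cheu2021} and Acharya \emph{et al.}~\cite{acharya2021}.
They showed that local privacy and bit constraints amplify the influence of corrupted users, mainly in the learning and testing of discrete distributions.
We borrow their idea of letting the corrupted users close the gap between two message distributions.
Their lower bounds concern non-interactive protocols and hold up to constant or logarithmic factors.
To the best of our knowledge, the breakdown point of a learning problem has not previously been determined as an exact function of the rate.

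\subsection{Our Contributions}
\begin{itemize}
\item For $\gamma>\log_2\frac1{1-\alpha}$, we construct a protocol that approximates the regularized second-moment matrix of the data within a constant spectral factor, and thereby solves least squares (Theorem~\ref{thm:direct}).
It needs neither an honest majority nor Gaussian data.
The main step shows that the adversary can conceal directions of small variance only near a subspace of constant dimension.
\item For $\gamma<\log_2\frac1{1-\alpha}$, we construct an attack that defeats every protocol (Theorem~\ref{thm:converse}).
The underlying bound is non-asymptotic and covers error feedback, lazy uploads, shared randomness, and any amount of interaction.
\item The two results match and give the breakdown point $\min\{1/2,\,1-2^{-\gamma}\}$ (Corollary~\ref{cor:breakdown}).
\end{itemize}

\textbf{Organization.}~Section~\ref{sec:problem} sets up the model and the geometric tool.
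Section~\ref{sec:algorithm} describes the protocol, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} discusses their limits.
The proofs are in the appendices.

\section{Problem Description and Preliminaries}\label{sec:problem}
We write $\Nor_S$ for the centered Gaussian law with covariance $S$, and $P_V$ for the orthogonal projector onto a subspace $V$.
For positive definite matrices, $A\approx_cA'$ means $A/c\preceq A'\preceq cA$.

\subsection{Federated Least Squares}
There are $Q=N+B$ workers, of which $N$ are honest and $B\le\alpha Q$ are Byzantine, where $\alpha\in[0,1)$ is known.
Each honest worker holds $k$ samples $z=(\varphi,y)\in\R^{d-1}\times\R$, with feature vector $\varphi$ and label $y$.

\begin{assumption}[Second moments]\label{as:moment}
The honest samples are independent, and each satisfies $\E[zz^\top]=\Sigma$ for an unknown matrix $0\preceq\Sigma\preceq I$.
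\end{assumption}
\begin{assumption}[Bounded kurtosis]\label{as:kurtosis}
For a known $h\ge3$, each honest sample satisfies $\E\langle v,z\rangle^4\le h(v^\top\Sigma v)^2$ for all $v\in\R^d$.
\end{assumption}

The samples need not be centered or identically distributed.
We call an instance \emph{Gaussian} if all honest samples have the law $\Nor_\Sigma$.
For a model $x\in\R^{d-1}$, let $\bar x:=(x,-1)$.
The risk and the ridge-regularized loss with weight $\epsilon\in(0,1/2]$ are
\begin{equation}\label{eq:loss}
R(x):=\E(y-\langle\varphi,x\rangle)^2=\bar x^\top\Sigma\bar x,\qquad
H(x):=R(x)+\epsilon\|\bar x\|^2 .
\end{equation}
A list of models is \emph{$C$-accurate} if it contains some $\hat x$ with $H(\hat x)\le C\min_xH(x)$.
The zero model is always $(1+1/\epsilon)$-accurate, so the goal is a factor $C$ that does not depend on $\epsilon$.
For noiseless data, such a factor drives the risk to zero as $\epsilon\to0$.

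\subsection{Communication Model}
A protocol has a finite but arbitrary number of steps.
In each step, the server uses its random coins and all earlier replies to select a worker and a query.
The query is unrestricted.
It specifies a finite set of possible replies $r$, with lengths $|r|\ge0$ that obey Kraft's inequality $\sum_r2^{-|r|}\le1$.
An honest reply may depend on the samples and coins of the worker and on all queries it has received.
In a \emph{$b$-bit protocol}, the lengths of the replies of each worker always sum to at most $b$.
The protocol has \emph{rate} $\gamma$ if $b\le\gamma d$.
The \emph{view} of the server consists of its coins and all replies.

Non-integer lengths accommodate lazy uploads.
If a worker is polled $t$ times, silence can be given the length $\log_2(1+1/t)$, at the price of $\log_2(t+1)$ extra bits per upload.
All silent slots together then cost less than two bits.

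\subsection{Threat Model}
The set of Byzantine workers is fixed before the samples are drawn and is unknown to the server.
These workers may collude, read all samples and messages, and return any permitted reply.
They cannot predict coins that have not yet been tossed.

\begin{definition}[Breakdown point]\label{def:breakdown}
Fix $k$.
The pair $(\alpha,\gamma)$ is \emph{achievable with list size $J$} if there is a constant $C$ with the following property.
For every $\epsilon$, there are rate-$\gamma$ protocols with $d\le Q\le e^{o(d)}$ that output a $C$-accurate list of at most $J$ models with probability tending to one as $d\to\infty$, uniformly over Gaussian instances and attacks.
The \emph{breakdown point} $\alpha^\star(\gamma)$ is the supremum of all $\alpha$ for which $(\alpha,\gamma)$ is achievable with list size one.
\end{definition}

\subsection{Hidden Hyperplanes}
Let $1\le k<d$, and let $U$ be uniform on the unit sphere of $\R^d$.
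Let $\mathsf P_u$ be the joint law of $k$ independent samples from $\Nor_{I-uu^\top}$ and the coins of one worker, and let $\mathsf P_0:=\E\,\mathsf P_U$.
The next lemma limits how much more likely any event can become when the hyperplane is revealed.

\begin{lemma}[Hyperplane inequality]\label{lem:geometry}
Let $p:=d/k$.
Every measurable set $G$ with $\mathsf P_0(G)>0$ satisfies
\begin{equation}\label{eq:geometry}
\E\left[\left(\frac{\mathsf P_U(G)}{\mathsf P_0(G)}\right)^{p}\right]\le\mathsf P_0(G)^{-1/k}.
\end{equation}
\end{lemma}

For $k=1$ and $\mathsf P_0(G)=2^{-\gamma d}$, Lemma~\ref{lem:geometry} says that the $L^d$ norm of the likelihood ratio is at most $2^\gamma$.
This is the factor obtained for a Gaussian codebook in the introduction, now valid for a quantization cell of any shape.

\section{Whitening and Subspace Growth}\label{sec:algorithm}
In this section, $(1-\alpha)2^\gamma>1$ and $b:=\lfloor\gamma d\rfloor$.
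The protocol runs $T:=\lceil\log_2(1/\epsilon)\rceil$ epochs with $\lambda=1/2,1/4,\ldots,2^{-T}$.
Each epoch turns a constant-factor approximation of $\Sigma+2\lambda I$ into an equally good approximation of
\[
\Lambda:=\Sigma+\lambda I .
\]

\subsection{Parameters}
All constants depend only on $(\alpha,\gamma,h)$.
Let $J:=\lfloor1/(1-\alpha)\rfloor$.
We choose $\beta,\rho,\delta,\xi\in(0,1)$, in this order, such that
\begin{subequations}\label{eq:param}
\begin{gather}
\max\{2^{-\gamma},\tfrac1{J+1}\}<\beta<1-\alpha,\qquad 4^{-\gamma}<\rho<\beta^2,\label{eq:param-a}\\
(1+\delta)^5\rho<\beta^2,\qquad e^{5\delta}\le4^\gamma\rho,\label{eq:param-b}\\
(J+1)(1-J\xi)>1/\beta,\qquad 2J\xi\le1-\alpha-\beta,\label{eq:param-c}
\end{gather}
\end{subequations}
and set $\zeta:=(1-\rho)\delta/4$.
The remaining constants are fixed in the following order.
\begin{enumerate}
\item The integer $C_1=C_1(\zeta,\xi)$ is given by Lemma~\ref{lem:cover}, and $C_2:=C_1\max\{1/(1-\rho),\,1+2/\delta\}$.
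\item The number $C_3=C_3(C_2,\xi)$ is given by Lemma~\ref{lem:prune}. We set $C_0:=C_2C_3$ and $\kappa:=2C_0^2$.
\item The integer $K$ satisfies $\kappa(\frac{1+\rho}2)^K\le\delta/2$. We set $\ell:=KC_1$ and $\kappa_1:=\kappa C_1^K$. The integer $K'$ satisfies $(1+\delta)^{K'}\ge\kappa_1$.
\item The integer $m\ge\max\{J+1,\ell,C_1/(1-\rho)\}$ is large enough for Lemma~\ref{lem:width}, and $\eta:=(1-\alpha-\beta)/m$.
\end{enumerate}

A \emph{cylinder} is a set $\{v\in\R^d:\|Wv-v_0\|\le1\}$ with $W\in\R^{m\times d}$ and $v_0\in\R^m$.
A set is \emph{simple} if it is the intersection of at most $m$ sets, each a cylinder or the complement of a cylinder.
Invertible affine maps preserve the class of simple sets.

\subsection{Gaussian Probes}
Honest worker $n$ combines its samples $z_{n,1},\ldots,z_{n,k}$ into the vector
\begin{equation}\label{eq:w}
w_n:=\frac1{\sqrt k}\sum_{i=1}^k\bigl(s_{n,i}z_{n,i}+\sqrt\lambda\,g_{n,i}\bigr),
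\end{equation}
where the $s_{n,i}$ are independent random signs and the $g_{n,i}\sim\Nor_I$ are independent.
The vector $w_n$ is centered and has covariance $\Lambda$.

A \emph{committee} consists of $M=\Theta(d+\ln T)$ independent uniform draws from the $Q$ workers.
A worker that has been drawn before is not contacted again, and a default reply is recorded for that draw.
Thus each worker uploads at most once.

A \emph{probe} is specified by positive definite matrices $(A,\Gamma)$.
The server draws a committee and sends each member $(\lambda,A,\Gamma)$ and a fresh codebook of $2^b$ independent vectors from $\Nor_A$.
Worker $n$ then simulates the channel
\begin{equation}\label{eq:channel}
Y=\sqrt{1-\rho}\,w_n+\Gamma^{1/2}g,\qquad g\sim\Nor_I,
\end{equation}
by rejection sampling (cf.~\cite{harsha2010}).
Let $\phi$ be the density of the law of $Y$ given $w_n$ with respect to $\Nor_A$.
The worker scans the codebook and accepts a codeword $v$ with probability $2^{-b}d\,\phi(v)$ if this number is at most one, and rejects it otherwise.
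It uploads the index of the first accepted codeword, or the first index if none is accepted.

Let $\hat\nu$ be the empirical distribution of the $M$ indexed codewords.
In the spirit of minimum-distance estimation~\cite{yatracos1985}, the server forms the \emph{consistent set}
\begin{equation}\label{eq:consistent}
\Sset:=\{S\succ0:\ \hat\nu(E)\ge(1-\alpha)\Nor_S(E)-\eta\ \text{ for all simple }E\}.
\end{equation}
Whatever the workers upload, $\hat\nu$ has total mass one.
Hence, any $j\le m$ matrices $S_1,\ldots,S_j\in\Sset$ and disjoint simple sets $E_1,\ldots,E_j$ satisfy the packing inequality
\begin{equation}\label{eq:packing}
\sum_{i=1}^j\Nor_{S_i}(E_i)\le\frac{1+m\eta}{1-\alpha}=1+\frac{1-\beta}{1-\alpha}\le\frac1\beta .
\end{equation}

Two matrices $S,S'$ are \emph{close} if $S\approx_{C_1}S'$ and at most $C_1$ eigenvalues of $S^{-1}S'$ lie outside $[(1+\zeta)^{-1},1+\zeta]$.
A \emph{cover} is a maximal subset of $\Sset$ in which no two matrices are close.
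Every matrix in $\Sset$ is close to a member of the cover.

\subsection{Refinement}
The routine $\textsc{Refine}(A_0)$ has three phases.
\begin{enumerate}
\item \emph{Whitening.}
For $t=0,\ldots,K-1$, the server runs the probe $(A_t,\rho A_t)$ and branches over the members $A_{t+1}$ of a cover.
On each branch, it then uses coordinates in which $A_K=I$.
\item \emph{Subspace growth.}
Starting from $V=\{0\}$, the server repeats the following step $K'$ times.
It runs the probe $(I,\Gamma_V)$ with
\begin{equation}\label{eq:GammaV}
\Gamma_V:=\rho P_{V^\perp}+(\rho/\kappa_1)P_V .
\end{equation}
Let $\Sset_V$ consist of the matrices in $\Sset$ of the form $(1-\rho)\Lambda'+\Gamma_V$, where $\Lambda'\succeq0$ has at most $\ell$ eigenvalues below $1/(1+\delta)$.
The server replaces $V$ by a subspace $V'\supseteq V$ of least dimension such that
\begin{equation}\label{eq:width}
S\succeq(1+\delta)\rho P_{V'^\perp}\qquad\text{for all }S\in\Sset_V .
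\end{equation}
\item \emph{Readout.}
The server runs the probe $(I,\Gamma_V)$ once more and returns a cover, expressed in the original coordinates.
\end{enumerate}

Whitening makes the data nearly isotropic outside a constant number of directions.
Subspace growth then locates the exceptional directions of small variance and has them transmitted with high precision, at a cost of ${\cal O}(1)$ extra bits.
Recursive preconditioning of this general type is used in private covariance estimation~\cite{kamath2019}, and halving a ridge term is familiar from spectral sparsification~\cite{kapralov2014}.

\subsection{Pruning}
A vote removes the surplus branches.
Two candidates are \emph{far} if $A\approx_{C_3}A'$ fails.
For each far pair, ordered suitably, the server fixes a vector $v$ with $v^\top Av=C_3^{-1/2}$ and $v^\top A'v>C_3^{1/2}$.
Each member $n$ of a new committee uploads one bit per far pair: it prefers $A$ if $|\langle v,w_n\rangle|\le1$, and prefers $A'$ otherwise.
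A candidate $A$ \emph{survives} if, for every set of at most $J$ candidates far from $A$, at least a fraction $\beta$ of the committee prefers $A$ to all of them.
The server keeps a maximal family of pairwise far survivors.
Algorithm~\ref{alg:main} gives the whole protocol.

\begin{algorithm}[!t]
\caption{Whitening and Subspace Growth}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Byzantine fraction $\alpha$; rate $\gamma$; ridge weight $\epsilon$.
\STATE $\mathcal A\leftarrow\{I\}$
\FOR{$\lambda=1/2,1/4,\ldots,2^{-T}$}
\STATE Collect the outputs of $\textsc{Refine}(C_0A)$ over all $A\in\mathcal A$ and all branches
\STATE Prune the collected matrices by a vote, and let $\mathcal A$ be the result
\ENDFOR
\RETURN $\mathcal A$ and the models $\arg\min_x\bar x^\top A\bar x$ for $A\in\mathcal A$
\end{algorithmic}
\end{algorithm}

\section{Resilience Analysis}\label{sec:analysis}
\subsection{Preliminary Results}
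The first two lemmas use only~\eqref{eq:packing}, so they hold for all possible uploads.

\begin{lemma}[Short covers]\label{lem:cover}
If $C_1$ is large enough in terms of $(\zeta,\xi)$, every cover has at most $J$ members.
\end{lemma}

\begin{lemma}[Few concealed directions]\label{lem:width}
If $m$ is large enough in terms of $(\beta,\rho,\delta,\ell)$, the subspace in~\eqref{eq:width} satisfies $\dim V'\le\dim V+m$.
\end{lemma}

Lemma~\ref{lem:width} is where the exact threshold enters the protocol.
Keeping many orthogonal directions of variance about $\rho$ plausible requires a total mass of about $(1-\alpha)/\sqrt\rho$, and this exceeds one when $\rho$ is close to $4^{-\gamma}$.

We call a probe $(A,\Gamma)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Gamma\preceq\rho A,\qquad \det\Gamma\ge\kappa_1^{-mK'}\det(\rho A),\qquad \Lambda\preceq mA,
\end{equation}
and at most $m$ eigenvalues of $A^{-1}\Lambda$ exceed $1+\delta$.

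\begin{lemma}[Valid probes and votes]\label{lem:probe}
There are constants $d_0,k_0,C$ and a committee size $M=\Theta(d+\ln T)$ with the following property.
Suppose that Assumptions~\ref{as:moment} and~\ref{as:kurtosis} hold, that $k\ge k_0$ or the instance is Gaussian, and that $d\ge d_0$ and $Q\ge CT(d+\ln T)$.
Then, with probability at least $1-e^{-d}$, the following statements hold throughout the run.
\begin{enumerate}
\item[(a)] Every admissible probe satisfies $(1-\rho)\Lambda+\Gamma\in\Sset$.
\item[(b)] In every vote and for every simple $E$, at least a fraction $(1-\alpha)\Nor_\Lambda(E)-\eta$ of the draws are newly contacted honest workers with $w_n\in E$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Suppose statement (a) holds and $A_0/\kappa\preceq\Lambda\preceq A_0$.
Then some output $A$ of $\textsc{Refine}(A_0)$ satisfies $A\approx_{C_2}\Lambda$.
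\end{lemma}

\begin{lemma}[Pruning]\label{lem:prune}
Pruning keeps at most $J$ matrices.
Suppose $C_3\ge1$ is large enough in terms of $(C_2,\xi)$, statement (b) holds, and some candidate satisfies $A\approx_{C_2}\Lambda$.
Then some kept matrix satisfies $A'\approx_{C_0}\Lambda$.
\end{lemma}

Neither $C_2$ nor $C_3$ depends on $\kappa$, so the errors do not accumulate over the epochs.
The last lemma provides the attack.

\begin{lemma}[Erasure attack]\label{lem:attack}
Let $1\le k<d$ and $a\in(0,1)$.
Let each worker be Byzantine independently with probability $a$, and let the honest samples be drawn independently from $\Nor_{I-UU^\top}$.
For every $b$-bit protocol, there are an attack and a random variable independent of $U$ that equals the view of the server except with probability
\begin{equation}\label{eq:attack}
Q\,\bigl(2^b(1-a)^d\bigr)^{1/k}.
\end{equation}
Each Byzantine worker uses only $U$ and its own conversation with the server.
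\end{lemma}

As an example, take $d=10^6$, $b=10^4$, $k=10$, and $Q=10^9$.
Then $a=0.73\%$ already makes~\eqref{eq:attack} smaller than $10^{-6}$.

\subsection{Main Results}
\begin{theorem}[Achievability]\label{thm:direct}
Let $\gamma>\log_2\frac1{1-\alpha}$.
There are constants $d_0,k_0,C$, depending only on $(\alpha,\gamma,h)$, with the following property.
Suppose that Assumptions~\ref{as:moment} and~\ref{as:kurtosis} hold, that $k\ge k_0$ or the instance is Gaussian, and that
\[
d\ge d_0,\qquad Q\ge CT(d+\ln T),\qquad T=\lceil\log_2(1/\epsilon)\rceil .
\]
Then Algorithm~\ref{alg:main} uses at most $CT$ rounds, and each worker uploads at most one message of at most $\gamma d$ bits.
The output consists of at most $\lfloor1/(1-\alpha)\rfloor$ matrices and models.
Under any attack, with probability at least $1-e^{-d}$, one of the matrices $A$ and its model $\hat x$ satisfy
\begin{equation}\label{eq:direct}
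A\approx_C\Sigma+\epsilon I,\qquad H(\hat x)\le C\min_xH(x).
\end{equation}
\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
Let $\gamma<\log_2\frac1{1-\alpha}$.
There is a constant $c=c(\alpha,\gamma)>0$ with the following property.
Suppose $d\le Q\le e^{cd/k}$, and consider any rate-$\gamma$ protocol that outputs at most $e^{cd}$ models.
There are a Gaussian instance and an attack by at most $\alpha Q$ workers such that:
\begin{enumerate}
\item[(i)] the feature covariance has all eigenvalues in $[c/k,1]$, and some $x^\star$ satisfies $R(x^\star)=0$ and $\|\bar x^\star\|^2\le k/c$;
\item[(ii)] with probability $1-o(1)$ as $d\to\infty$, every output model satisfies $R(\hat x)\ge0.99\ge0.99R(0)$.
\end{enumerate}
On this event, every output model satisfies $H(\hat x)\ge\frac{0.99c}{k\epsilon}\min_xH(x)$.
\end{theorem}

For fixed $k$, the best approximation factor therefore jumps at the threshold~\eqref{eq:threshold} from a constant to the trivial order $1/\epsilon$.
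Since a spectral approximation of $\Sigma+\epsilon I$ yields an accurate model, covariance estimation has the same threshold.

\begin{corollary}[Breakdown point]\label{cor:breakdown}
Fix $k\ge1$ and $\gamma>0$.
The pair $(\alpha,\gamma)$ is achievable with list size $\lfloor1/(1-\alpha)\rfloor$ if $\alpha<1-2^{-\gamma}$, and with no list size if $\alpha>1-2^{-\gamma}$.
It is never achievable with a list size below $\lceil1/(1-\alpha)\rceil-1$.
In particular,
\begin{equation}\label{eq:breakdown}
\alpha^\star(\gamma)=\min\{1/2,\ 1-2^{-\gamma}\}.
\end{equation}
\end{corollary}

The rates $0.01$, $0.1$, $0.5$, and $1$ thus give breakdown points of about $0.69\%$, $6.7\%$, $29\%$, and $50\%$, respectively.
Uploading more than one bit per dimension does not raise the breakdown point, although it extends the range in which a short list can be found.

\begin{remark}[Compressor-independent floors]
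Theorem~\ref{thm:converse} does not contradict~\cite{dong2026}, where the number of slots grows without bound.
It shows what such a limit hides.
If a worker uploads $b_0$ bits whenever it participates, then a resilient algorithm must let some workers participate at least $(1-o(1))\frac d{b_0}\log_2\frac1{1-\alpha}$ times.
No subexponential number of additional workers removes this requirement.
\end{remark}

\begin{remark}[Heterogeneous clusters]
Theorem~\ref{thm:direct} assumes nothing about the workers outside the honest set.
It therefore applies when the workers form clusters with unrelated distributions.
If $1-\alpha>2^{-\gamma}$, then every cluster that satisfies the hypotheses and contains at least a fraction $1-\alpha$ of the workers has an accurate model in the output list, with high probability.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that resilience to a Byzantine fraction $\alpha$ costs exactly $\log_2\frac1{1-\alpha}$ uploaded bits per dimension and worker in federated least squares.
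The converse holds for noiseless homogeneous data and non-colluding adversaries, whereas the protocol handles non-Gaussian data, omniscient adversaries, and Byzantine majorities.

The results have three limitations.
First, the protocol uses exponentially large codebooks and exhaustive decoding, and its constants have not been optimized.
We do not know whether the threshold can be reached in polynomial time.
Second, the honest workers, or each cluster of them, share a second-moment matrix.
Third, the converse requires $k\ln Q$ to be small relative to $d$, and the threshold for larger local datasets remains open.

\appendices

\section{Proof of Lemma~\ref{lem:geometry}}
We use the inequality of Busemann--Straus~\cite{busemann1960} and Grinberg~\cite{grinberg1991}, in the form proved by Gardner~\cite{gardner2007}.
Let $1\le j<d$, let $F$ be a uniformly random $j$-dimensional subspace of $\R^d$, and let $\omega_j$ be the volume of the unit ball of $\R^j$.
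Every bounded Borel set $D\subset\R^d$ satisfies
\begin{equation}\label{eq:bsg}
\E\left[\left(\frac{\vol_j(D\cap F)}{\omega_j}\right)^d\right]\le\left(\frac{\vol_d(D)}{\omega_d}\right)^j .
\end{equation}
For a bounded Borel function $f\ge0$ on the unit sphere, let $\bar f(F)$ be its average over the unit sphere of $F$.
Applying~\eqref{eq:bsg} to $D=\{tu:\|u\|=1,\ 0\le t\le f(u)^{1/j}\}$ and integrating in polar coordinates, we obtain
\begin{equation}\label{eq:radon}
\E\,\bar f(F)^d\le\bigl(\E f(U)^{d/j}\bigr)^j .
\end{equation}

Given $U$, let $X=(z_1,\ldots,z_k)$ consist of independent samples from $\Nor_{I-UU^\top}$.
Let $F$ be the orthogonal complement of their span, which has dimension $j:=d-k$ almost surely.
The law of $(U,X)$ is invariant under orthogonal maps of $\R^d$.
Hence $F$ is uniformly distributed and, given $X$, the vector $U$ is uniform on the unit sphere of $F$.

Let $\psi(X)\in[0,1]$ be the probability of $G$ over the coins of the worker.
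Set $f(u):=\mathsf P_u(G)^{p-1}$ and $\Psi:=\E\,\mathsf P_U(G)^p$.
Since $(p-1)d/j=p$, H\"older's inequality and~\eqref{eq:radon} give
\[
\Psi=\E[\psi(X)f(U)]=\E[\psi(X)\bar f(F)]
\le\bigl(\E\,\psi(X)^{\frac d{d-1}}\bigr)^{1-\frac1d}\,\Psi^{j/d}
\le\mathsf P_0(G)^{1-\frac1d}\,\Psi^{1-\frac1p}.
\]
Therefore $\Psi\le\mathsf P_0(G)^{p-1/k}$, which is~\eqref{eq:geometry}.

\section{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:width}}
\subsection{Proof of Lemma~\ref{lem:cover}}
Suppose $S$ and $S'$ are not close.
After exchanging them if necessary, we can choose coordinates in which $S=I$ and $S'$ is diagonal, and one of two cases holds.
\begin{itemize}
\item Some diagonal entry $S'_{ii}$ exceeds $C_1$. We then set $E:=\{v:|v_i|\le C_1^{1/4}\}$.
\item Some $t:=\lceil C_1/2\rceil$ diagonal entries exceed $1+\zeta$. We then set $E:=\{v:\sum_iv_i^2\le(1+\zeta/2)t\}$, where the sum runs over these $t$ coordinates.
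\end{itemize}
In both cases $E$ is a cylinder, since $m\ge C_1$.
If $C_1$ is large in terms of $(\zeta,\xi)$, then $\Nor_S(E)\ge1-\xi$ and $\Nor_{S'}(E)\le\xi$.
In the second case, this is the law of large numbers.

Now suppose no two of $S_1,\ldots,S_{J+1}\in\Sset$ are close.
Fix such a cylinder for each pair.
Let $E_i$ be the intersection, over the $J$ pairs that contain $S_i$, of the cylinder or complement that is likely under $\Nor_{S_i}$.
The sets $E_i$ are simple and disjoint, and $\sum_i\Nor_{S_i}(E_i)\ge(J+1)(1-J\xi)>1/\beta$ by~\eqref{eq:param-c}.
This contradicts~\eqref{eq:packing}.

\subsection{Proof of Lemma~\ref{lem:width}}
Suppose $\dim V'>\dim V+m$, and let $\tau^2:=(1+\delta)\rho$ and $V_0:=V$.
We construct subspaces $V_1,\ldots,V_m$ recursively.
By the minimality of $V'$, the subspace $V_{j-1}$ violates~\eqref{eq:width}.
Hence there are $S_j\in\Sset_V$, a unit vector $e_j\perp V_{j-1}$, and $u_j\in e_j+V_{j-1}$ with
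\[
u_j^\top S_ju_j<\tau^2 .
\]
We take $u_j$ to minimize $u^\top S_ju$ over $e_j+V_{j-1}$, and set $V_j:=V_{j-1}+\R e_j$.
With $s:=m^{-1/2}$, the sets
\[
E_j:=\{v:\ |\langle u_j,v\rangle|\le s\ \text{ and }\ |\langle u_i,v\rangle|>s\text{ for all }i<j\},\qquad j=1,\ldots,m,
\]
are simple and disjoint.
We show that they violate~\eqref{eq:packing}.

\emph{Step 1: precision bounds.}
Fix $j$ and let $q_i:=e_i^\top S_j^{-1}e_i$.
By the definition of $\Sset_V$, there is an orthogonal projector $\Pi$ of rank at most $\ell$ such that
\[
S_j\succeq\Gamma_V+\tfrac{1-\rho}{1+\delta}(I-\Pi)\succeq\Gamma_V .
\]
The inverse of the middle matrix differs from $(\Gamma_V+\frac{1-\rho}{1+\delta}I)^{-1}$ by a matrix of rank at most $\ell$.
The latter inverse is at most $1+\delta$ on $V^\perp$, and $\Gamma_V^{-1}$ equals $1/\rho$ on $V^\perp$.
Hence, the restriction of the quadratic form $S_j^{-1}$ to $V^\perp$ has at most $\ell$ eigenvalues above $1+\delta$ and none above $1/\rho$.
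The $e_i$ are orthonormal in $V^\perp$, so $q_i\le1/\rho$ and
\begin{equation}\label{eq:hazard}
\sum_{i<j}\sqrt{q_i}\le\sum_{i<j}\frac{1+q_i}2\le(1+\delta)(j-1)+\frac\ell\rho .
\end{equation}

\emph{Step 2: the probability of $E_j$.}
Let $Y\sim\Nor_{S_j}$ and $\bar s:=s\sqrt{2/\pi}$.
Given $P_{V_{i-1}}Y$, the variable $\langle u_i,Y\rangle$ equals $\langle e_i,Y\rangle$ plus a known quantity.
It is conditionally Gaussian, with variance at least
\[
\operatorname{Var}\bigl(\langle e_i,Y\rangle\mid P_{e_i^\perp}Y\bigr)=1/q_i .
\]
Whatever its conditional mean, it lies in $[-s,s]$ with conditional probability at most $\bar s\sqrt{q_i}$.
Moreover, the minimality of $u_j$ makes $\langle u_j,Y\rangle$ independent of $P_{V_{j-1}}Y$, and its variance is below $\tau^2$.
Since $\langle u_i,Y\rangle$ is a function of $P_{V_i}Y$, successive conditioning gives
\[
\Nor_{S_j}(E_j)\ge\frac{\bar s}\tau\,e^{-s^2/(2\tau^2)}\prod_{i<j}\bigl(1-\bar s\sqrt{q_i}\bigr).
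\]

\emph{Step 3: summation.}
For large $m$, we have $1-t\ge e^{-(1+\delta)t}$ whenever $0\le t\le\bar s/\sqrt\rho$.
Using~\eqref{eq:hazard} and summing the geometric series, we obtain
\[
\sum_{j=1}^m\Nor_{S_j}(E_j)\ge
\exp\left(-\frac{s^2}{2\tau^2}-\frac{(1+\delta)\bar s\ell}\rho\right)
\frac{1-e^{-(1+\delta)^2\bar sm}}{(1+\delta)^2\tau}.
\]
As $m\to\infty$, we have $\bar s\to0$ and $\bar sm\to\infty$.
The right-hand side then tends to $(1+\delta)^{-5/2}\rho^{-1/2}$, which exceeds $1/\beta$ by~\eqref{eq:param-b}.
This contradicts~\eqref{eq:packing} for large $m$.

\section{Proof of Lemma~\ref{lem:probe}}
We use two standard results, in which $c_0$ denotes an absolute constant.

\emph{Uniform convergence.}
Consider $n$ independent random points and a class of sets with VC dimension $v$.
With probability at least $1-e^{-t}$, all empirical frequencies in the class are within $c_0\sqrt{(v+t)/n}$ of their means.
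This follows from symmetrization, chaining, and bounded differences~\cite{devroye2001}, which require only independence.
A simple set is described by ${\cal O}(d)$ real parameters through a constant number of polynomial inequalities of constant degree.
Hence, the simple sets have VC dimension ${\cal O}(d)$~\cite{goldberg1995}.

\emph{Normal approximation.}
Let $X_i\in\R^t$ be independent and centered, with covariances summing to $I$.
Then $|\Pr(\sum_iX_i\in D)-\Nor_I(D)|\le c_0t^{1/4}\sum_i\E\|X_i\|^3$ for every convex set $D$~\cite{bentkus2005}.

Let $\eta_0:=\eta/10$.
We regard the signs and noise vectors in~\eqref{eq:w} as drawn in advance for all honest workers.

\emph{Step 1: the honest population.}
Fix $\lambda$ and let $\tilde w_n:=\Lambda^{-1/2}w_n$.
Each term $s_{n,i}z_{n,i}+\sqrt\lambda g_{n,i}$ is centered, has covariance $\Lambda$, and satisfies Assumption~\ref{as:kurtosis} with $\Lambda$ in place of $\Sigma$, because $h\ge3$.
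After whitening, the norm of its projection onto any $t$-dimensional subspace has fourth moment at most $ht^2$.
A simple set $E$ depends on at most $m^2$ linear forms, and its indicator is a signed sum of at most $2^m$ indicators of convex sets.
The normal approximation and a direct expansion of the variance thus give
\[
|\Pr(w_n\in E)-\Nor_\Lambda(E)|={\cal O}(k^{-1/2}),\qquad
\E\|\tilde w_n\|^2=d,\qquad
\operatorname{Var}\|\tilde w_n\|^2\le hd^2/k+2d .
\]
For a Gaussian instance, the first quantity is zero and the variance is $2d$.

Let $\hat{\mathsf P}$ be the empirical distribution of the $N$ honest vectors $w_n$.
For large $k_0$, $d_0$, and $C$, uniform convergence and Chebyshev's inequality show that, with probability at least $1-e^{-d}/2$, all $T$ values of $\lambda$ satisfy
\begin{equation}\label{eq:pool}
\sup_{E\text{ simple}}|\hat{\mathsf P}(E)-\Nor_\Lambda(E)|\le\eta_0,\qquad
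\hat{\mathsf P}\bigl(\|\tilde w\|^2>(1+\delta)d\bigr)\le\eta_0 .
\end{equation}
From now on, we fix honest data that satisfy~\eqref{eq:pool}.
The remaining steps then apply to every admissible probe, even one that the adversary has steered using these data.

\emph{Step 2: the rate suffices.}
Let $(A,\Gamma)$ be admissible.
Then $\Lambda^{1/2}A^{-1}\Lambda^{1/2}\preceq(1+\delta)I+m\Pi$ for an orthogonal projector $\Pi$ of rank at most $m$.
The set $\{w:m\|\Pi\tilde w\|^2\le\delta d\}$ is a cylinder with $\Nor_\Lambda$-measure $1-o(1)$.
By~\eqref{eq:pool}, all but a fraction $3\eta_0$ of the honest workers therefore satisfy
\begin{equation}\label{eq:power}
w_n^\top A^{-1}w_n\le(1+\delta)^2d+\delta d\le(1+4\delta)d .
\end{equation}

Fix such a worker.
For $Y$ as in~\eqref{eq:channel},
\[
2\ln\phi(Y)=\ln\frac{\det A}{\det\Gamma}+Y^\top A^{-1}Y-\|g\|^2 .
\]
By~\eqref{eq:admissible} and~\eqref{eq:power}, this variable has mean at most $d\ln(1/\rho)+4\delta d+{\cal O}(1)$ and variance ${\cal O}(d)$.
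By~\eqref{eq:param-b}, we also have $2\ln(2^b/d)\ge d\ln(1/\rho)+5\delta d-{\cal O}(\ln d)$.
Chebyshev's inequality gives $\pi:=\Pr(\phi(Y)>2^b/d)={\cal O}(1/d)$.

Each codeword is accepted with probability $(1-\pi)2^{-b}d$, so none is accepted with probability at most $e^{-(1-\pi)d}$.
The first accepted codeword has the law of $Y$ conditioned on $\phi(Y)\le2^b/d$.
Hence, the law of the indexed codeword is within total variation distance $\pi+e^{-(1-\pi)d}\le\eta_0$ of the law of $Y$.

\emph{Step 3: the committee.}
Condition on the run before an admissible probe.
For the $i$-th draw $n_i$, let $g_i\sim\Nor_I$ be independent, and define $Y_i$ by~\eqref{eq:channel} if $n_i$ is honest.
The pairs $(n_i,g_i)$ are independent and identically distributed.
Let $S:=(1-\rho)\Lambda+\Gamma$.
Applying~\eqref{eq:pool} to the simple sets $(E-\Gamma^{1/2}g)/\sqrt{1-\rho}$ and averaging over $g$, we obtain
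\[
\Pr(n_i\text{ is honest and }Y_i\in E)\ge(1-\alpha)\Nor_S(E)-\eta_0 .
\]
By uniform convergence, the empirical frequencies of these events lose at most another $\eta_0$.

By Lemma~\ref{lem:cover}, the run has ${\cal O}(T)$ committees.
For large $C$, at most $\eta_0Q$ workers are ever drawn.
Couple each honest codeword optimally with $Y_i$.
Call a draw \emph{spoiled} if the worker was drawn before, or if it is honest and its codeword differs from $Y_i$.
Given the earlier draws, a draw is spoiled with probability at most $\eta_0+3\eta_0+\eta_0$.
By Azuma's inequality, at most a fraction $6\eta_0$ of the draws is spoiled.
Thus $\hat\nu(E)\ge(1-\alpha)\Nor_S(E)-8\eta_0$ for all simple $E$, which gives (a).
The same argument with $w_{n_i}$ in place of $Y_i$ gives (b).

If $M$ is a large constant multiple of $d+\ln T$, the failure probabilities in Step 3 sum to at most $e^{-d}/2$ over all committees.

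\section{Proofs of Lemmas~\ref{lem:refine} and~\ref{lem:prune}}
\subsection{Proof of Lemma~\ref{lem:refine}}
\emph{Whitening.}
We show by induction on $t\le K$ that some branch has
\begin{equation}\label{eq:global}
\frac{1-\rho}{C_1}\Lambda\preceq A_t\preceq\kappa C_1^t\Lambda
\end{equation}
and a subspace $W_t$ of codimension at most $tC_1$ such that
\begin{equation}\label{eq:local}
\frac1{1+\delta}\le a_t(v):=\frac{v^\top A_tv}{v^\top\Lambda v}\le1+\frac\delta2+\kappa\Bigl(\frac{1+\rho}2\Bigr)^t\qquad\text{for all }v\in W_t\setminus\{0\}.
\end{equation}
For $t=0$, this holds with $W_0=\R^d$.

Suppose it holds for some $t<K$.
By the Courant--Fischer theorem, at most $tC_1\le m$ eigenvalues of $A_t^{-1}\Lambda$ exceed $1+\delta$.
Together with~\eqref{eq:global}, this makes the probe $(A_t,\rho A_t)$ admissible.
By statement (a), the cover contains a matrix $A_{t+1}$ that is close to $S_t:=(1-\rho)\Lambda+\rho A_t$.
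The relation $A_{t+1}\approx_{C_1}S_t$ gives~\eqref{eq:global} for $t+1$.

The quadratic forms $A_{t+1}$ and $S_t$ agree within a factor $1+\zeta$ on a subspace of codimension at most $C_1$.
Let $W_{t+1}$ be its intersection with $W_t$.
Recalling that $\zeta=(1-\rho)\delta/4$, we have on $W_{t+1}$
\[
a_{t+1}\ge\frac{1-\rho+\rho/(1+\delta)}{1+\zeta}\ge\frac1{1+\delta},\qquad
a_{t+1}-1\le\zeta+(1+\zeta)\rho\,(a_t-1)\le\zeta+\frac{1+\rho}2[a_t-1]_+ .
\]
Since $\zeta+\frac{1+\rho}2\cdot\frac\delta2=\frac\delta2$, this gives~\eqref{eq:local} for $t+1$.

\emph{Subspace growth.}
On this branch, take coordinates in which $A_K=I$.
By~\eqref{eq:local} and the choice of $K$, the matrix $\Lambda$ has at most $\ell$ eigenvalues below $1/(1+\delta)$ and at most $\ell$ above $1+\delta$.
By~\eqref{eq:global}, $\kappa_1^{-1}I\preceq\Lambda\preceq mI$.
Lemma~\ref{lem:width} keeps $\dim V\le mK'$, so all remaining probes are admissible.
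Hence $S:=(1-\rho)\Lambda+\Gamma_V$ always belongs to $\Sset_V$.
Since $(\rho/\kappa_1)P_V\preceq\rho\Lambda$, condition~\eqref{eq:width} yields
\begin{equation}\label{eq:contract}
(1+\delta)\rho P_{V'^\perp}\preceq S\preceq\Lambda+\rho P_{V^\perp}.
\end{equation}
Initially $\rho P_{V^\perp}\preceq\kappa_1\Lambda$.
After $K'$ applications of~\eqref{eq:contract},
\[
\rho P_{V^\perp}\preceq\Bigl(\frac{\kappa_1}{(1+\delta)^{K'}}+\frac1\delta\Bigr)\Lambda\preceq\frac2\delta\Lambda .
\]

\emph{Readout.}
In the last probe, we therefore have $(1-\rho)\Lambda\preceq S\preceq(1+2/\delta)\Lambda$.
The cover contains some $A\approx_{C_1}S$, and this matrix satisfies $A\approx_{C_2}\Lambda$.

\subsection{Proof of Lemma~\ref{lem:prune}}
Suppose there are $J+1$ pairwise far survivors.
Each is preferred to the other $J$ on at least a fraction $\beta$ of the ballots.
These sets of ballots are disjoint, which contradicts $(J+1)\beta>1$.

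Now let $A\approx_{C_2}\Lambda$, and let $v$ be the vector chosen for a far pair that contains $A$.
Depending on the order of the pair, $v^\top\Lambda v\le C_2C_3^{-1/2}$ or $v^\top\Lambda v\ge C_3^{1/2}/C_2$.
In either case, for large $C_3$, a vector drawn from $\Nor_\Lambda$ prefers $A$ with probability at least $1-\xi$.
The vectors that prefer $A$ to each of at most $J$ far candidates form a simple set.
By statement (b), the fraction of such ballots is at least
\[
(1-\alpha)(1-J\xi)-\eta\ge1-\alpha-J\xi-\eta\ge\beta,
\]
where we used~\eqref{eq:param-c} and $m\ge2$.
Thus $A$ survives.
By maximality, some kept matrix satisfies $A'\approx_{C_3}A$, and hence $A'\approx_{C_0}\Lambda$.

\section{Proof of Lemma~\ref{lem:attack}}
Fix the coins of the server.
For a partial transcript, let the \emph{cell} $G_n$ be the set of samples and coins for which an honest worker $n$ would have given its recorded replies.
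Worker $n$ can compute $G_n$ from its own conversation.
A query to a worker with cell $G$ partitions $G$ into cells $G^r$, one for each reply $r$.
There are finitely many cells and $\mathsf P_0=\E\,\mathsf P_U$.
Hence, for almost every $u$, the measure $\mathsf P_u$ vanishes on every $\mathsf P_0$-null cell.
We fix such a value $U=u$.

The \emph{reference run} is the honest run in which the inputs of the workers are independent with law $\mathsf P_0$.
It produces a transcript with probability $\prod_n\mathsf P_0(G_n)$, which does not depend on $u$.
We write $\E_0$ for expectations in this run.
Under $\E_0$, the ratio $L_n:=\mathsf P_u(G_n)/\mathsf P_0(G_n)$ is a nonnegative martingale that starts at one.
Let $L_n^*$ be its running maximum, and let
\[
\theta_n:=\min\{1-a,\ 1/L_n^*\}.
\]
When a worker with the current pair $(G,\theta)$ replies $r$, its new pair $(G^r,\theta^r)$ satisfies
\begin{equation}\label{eq:weights}
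\mathsf P_0(G^r)-\theta^r\mathsf P_u(G^r)=[\mathsf P_0(G^r)-\theta\,\mathsf P_u(G^r)]_+ .
\end{equation}

\emph{Step 1: the attack.}
A Byzantine worker replies $r$ with probability proportional to~\eqref{eq:weights}.
Such a worker always has $\theta=1-a$ and $\mathsf P_0(G)>(1-a)\mathsf P_u(G)$, so the weights never all vanish.

\emph{Step 2: an ideal run.}
For the analysis, we allow the adversary to seize honest workers as well.
When an honest worker is about to reply $r$, it is seized with probability $1-\theta^r/\theta$.
A seized worker discards that reply and follows the Byzantine rule from this step on.
We call a worker \emph{controlled} if it is Byzantine or has been seized.
The ideal run and the real run can be coupled to agree until the first seizure.

We claim the following for every partial transcript, every set $\mathcal B$ of workers, and all measurable $D_n\subseteq G_n$.
In the ideal run, the probability that this transcript occurs, that $\mathcal B$ is the controlled set, and that each $n\notin\mathcal B$ has its input in $D_n$ equals
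\begin{equation}\label{eq:product}
\prod_{n\notin\mathcal B}\theta_n\mathsf P_u(D_n)\ \prod_{n\in\mathcal B}\bigl(\mathsf P_0(G_n)-\theta_n\mathsf P_u(G_n)\bigr).
\end{equation}
Initially this holds because $\theta_n=1-a$.
A step changes only the factor of the queried worker.
If that worker stays honest and replies $r$, its factor on $D\subseteq G^r$ is multiplied by $\theta^r/\theta$, as required.
Its total controlled mass, including the mass that has just been seized, is
\[
\mathsf P_0(G)-\theta\,\mathsf P_u(G)+\sum_r(\theta-\theta^r)\mathsf P_u(G^r)=\sum_r\bigl(\mathsf P_0(G^r)-\theta^r\mathsf P_u(G^r)\bigr).
\]
The Byzantine rule splits this mass exactly into the summands on the right.
This proves the claim.

Summing~\eqref{eq:product} over $\mathcal B$ with $D_n=G_n$ gives $\prod_n\mathsf P_0(G_n)$.
Hence, the view in the ideal run has the reference law and is independent of $U$.

\emph{Step 3: seizures are rare.}
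From now on, $L_n$, $L_n^*$, $\theta_n$, and $G_n$ denote the final values.
By~\eqref{eq:product}, worker $n$ is uncontrolled at the end with probability $\E_0[\theta_nL_n]$.
Since $\E_0L_n=1$, it is seized with probability
\[
1-a-\E_0[\theta_nL_n]=\E_0\bigl[L_n\,[1-a-1/L_n^*]_+\bigr]
=\int_0^{1-a}\E_0\bigl[L_n\mathbf 1\{L_n^*>1/t\}\bigr]\,dt .
\]
Let $L'$ be the martingale stopped when it first exceeds $1/t$.
Optional stopping and Jensen's inequality give
\[
\E_0\bigl[L_n\mathbf 1\{L_n^*>1/t\}\bigr]=\E_0\bigl[L'\mathbf 1\{L'>1/t\}\bigr]\le t^{p-1}\E_0L'^p\le t^{p-1}\E_0L_n^p .
\]
Thus worker $n$ is seized with probability at most $(1-a)^p\,\E_0L_n^p$.

We now average over $U$.
The reference law does not depend on $U$, so Lemma~\ref{lem:geometry} and Jensen's inequality give
\[
\E\,\E_0L_n^p\le\E_0\bigl[\mathsf P_0(G_n)^{-1/k}\bigr]\le\bigl(\E_0[1/\mathsf P_0(G_n)]\bigr)^{1/k}.
\]
Let $b_n$ be the total length of the replies of worker $n$ so far.
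When this worker is queried in the reference run, it replies $r$ with probability $\mathsf P_0(G^r)/\mathsf P_0(G)$.
By Kraft's inequality, the process $2^{-b_n}/\mathsf P_0(G_n)$ is therefore a supermartingale that starts at one.
Since $b_n\le b$, we obtain $\E_0[1/\mathsf P_0(G_n)]\le2^b$.

A union bound over the workers shows that the two runs differ with probability at most $Q(1-a)^{d/k}2^{b/k}$.
Averaging over the coins of the server completes the proof.

\section{Proofs of Theorems~\ref{thm:direct} and~\ref{thm:converse}}
\subsection{Proof of Theorem~\ref{thm:direct}}
By Lemmas~\ref{lem:cover} and~\ref{lem:prune}, the list $\mathcal A$ has at most $J$ members, and each epoch uses a constant number of committees.
A probe costs each member $b\le\gamma d$ bits.
A vote involves at most $J^{K+2}$ candidates, so it costs fewer than $b$ bits for large $d$.

We work on the event of Lemma~\ref{lem:probe} and show that, after each epoch, $\mathcal A$ contains some $A\approx_{C_0}\Sigma+\lambda I$.
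Before the first epoch, this holds with $\lambda=1$, since $I\preceq\Sigma+I\preceq2I$ and $C_0\ge2$.
If $A\approx_{C_0}\Sigma+2\lambda I$, then $A_0:=C_0A$ satisfies $A_0/\kappa\preceq\Sigma+\lambda I\preceq A_0$.
Lemmas~\ref{lem:refine} and~\ref{lem:prune} then complete the induction.

At the end, $\epsilon/2<\lambda\le\epsilon$, so $A\approx_{2C_0}\Sigma+\epsilon I$.
Since $H(x)=\bar x^\top(\Sigma+\epsilon I)\bar x$, the model $\hat x$ of this matrix satisfies $H(\hat x)\le4C_0^2\min_xH(x)$.

\subsection{Proof of Theorem~\ref{thm:converse}}
Choose $a\in(0,\alpha)$ such that $\Delta:=-\ln((1-a)2^\gamma)>0$, and let $c:=\min\{\Delta/4,\,10^{-3}\}$.
The hypothesis gives $cd/k\ge\ln d$, so $k<d$.
We apply Lemma~\ref{lem:attack} and condition on the event
\[
\Omega:=\{U_d^2\ge c/k\},
\]
where $U_d$ is the last coordinate of $U$.
The density of $U_d$ at $t$ is $\Theta(\sqrt d)\,(1-t^2)^{(d-3)/2}$.
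Integrating it over $c/k\le t^2\le2c/k$ gives $\Pr(\Omega)\ge e^{-2cd/k}$ for large $d$.

On $\Omega$, the matrix $\Sigma=I-UU^\top$ satisfies (i).
Indeed, its feature block has eigenvalues in $[U_d^2,1]$, and $\bar x^\star:=-U/U_d$ has zero risk and squared norm $U_d^{-2}\le k/c$.

By~\eqref{eq:attack}, the real view differs from the view that is independent of $U$ with conditional probability at most
\[
Qe^{-\Delta d/k}/\Pr(\Omega)\le e^{-(\Delta-3c)d/k}\le e^{-cd/k}\le1/d .
\]
A fixed unit vector $e$ satisfies $\Pr(\langle e,U\rangle^2>0.01)\le2e^{-d/200}$.
Consider the list computed from the independent view.
Except with conditional probability $2e^{3cd-d/200}=o(1)$, each model $x$ in this list satisfies
\[
R(x)=\|\bar x\|^2\bigl(1-\langle\bar x/\|\bar x\|,U\rangle^2\bigr)\ge0.99 .
\]

The Byzantine set is independent of $U$.
Since $a<\alpha$ and $Q\ge d$, it has at most $\alpha Q$ members with probability $1-o(1)$.
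By averaging, (ii) holds for some fixed value of $U$ in $\Omega$ and some fixed Byzantine set of size at most $\alpha Q$.
The remaining assertions follow from $R(0)\le1$ and $\min_xH(x)\le H(x^\star)\le\epsilon k/c$.

\section{Proof of Corollary~\ref{cor:breakdown}}
The claim for $\alpha<1-2^{-\gamma}$ follows from Theorem~\ref{thm:direct}.
The claim for $\alpha>1-2^{-\gamma}$ follows from Theorem~\ref{thm:converse} with $\epsilon<0.99c/(kC)$.

The bound on the list size is the usual symmetry argument.
Let $J':=\lceil1/(1-\alpha)\rceil-1$, so that $J'(1-\alpha)<1$.
For large $Q$, we can split the workers into $J'$ groups, each of size at least $(1-\alpha)Q$.
Let group $j$ follow the protocol on samples with $\varphi\sim\Nor_{I/2}$ and $y=\varphi_j$.
This single run is consistent with any one of the groups being the honest set.
The risk of group $j$ is $R_j(x)=\|x-\mathrm e_j\|^2/2$, where $\mathrm e_j$ is the $j$-th coordinate vector, and its optimal loss is at most $2\epsilon$.
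For $i\ne j$, we have $R_i(x)+R_j(x)\ge1/2$.
Hence, no model is $C$-accurate for two groups when $\epsilon<1/(8C)$.
A protocol that succeeds with probability tending to one must therefore output at least $J'$ models.

Finally, $\lfloor1/(1-\alpha)\rfloor=1$ for $\alpha<1/2$, and $J'\ge2$ for $\alpha>1/2$.
This proves~\eqref{eq:breakdown}.

\end{document}
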